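# Exact asymptotics and limit shapes of the moment-expansion error in robust optimal control

Claude

*Autonomous unpublished manuscript*

## Summary

A moment expansion of order $N$ replaces a bounded time-varying uncertainty by its first Legendre coefficients. The states compatible with these coefficients form an error set, whose diameter Houska, Li, and Chachuat bounded by $C/\sqrt N$. We determine its exact asymptotics for smooth uncertainty-affine systems with bounded trajectories, a fixed bounded measurable control, and a constant compact convex uncertainty set $W$. If the uncertainty enters through a state-independent matrix $B(t)$, then $N$ times the worst-case diameter at time $t$ converges to $\frac\pi2\sqrt{t(T-t)}\,\operatorname{diam}(B(t)W)$, whatever the drift. For a state-dependent matrix, and for the faster decay at the final time under a Lie bracket condition, we identify the limit as the value of a variational problem. For a scalar uncertainty and the moments of a continuous reference in the interior of $W$, the rescaled error sets themselves converge. Their limit is an explicit segment at interior times and, under a bracket condition of even order, an explicit zonoid at the final time.

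**KEYWORDS**
limit shape, moment expansion, robust optimal control, sharp constants, time-varying uncertainty

## 1 | INTRODUCTION

A robust control must satisfy its constraints for infinitely many disturbance signals. Houska, Li, and Chachuat [1] handle this by optimizing over finitely many moments of the disturbance and enclosing the effect of everything else. The size of this remainder decides how many moments are needed. Their main theorem, which builds on [2,3], bounds its diameter by $C/\sqrt N$, uniformly over time and over the moment values.

Earlier work on such remainders follows two lines. The first uses information that is local in time. Higher-order schemes match iterated integrals or moments of the input on each step of a grid [4,5]. For driftless systems with a planar driver sampled at $N$ points, Gusev, Romanenkova, and Zaytsev [6] approximate the compatible final states by a zonotope of transported Lie brackets. They also obtain the minimax order $1/N$ under a nondegeneracy condition, and the exact radius for the signed area. In their setting the unresolved part of the input can be chosen independently on each sampling interval. Polynomial moments couple all times and allow no such splitting.

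The second line concerns linear functionals. For a single integrator, the problem is dual to the best $\mathbb L_1$-approximation of a step by polynomials, a subject developed by Nikol'skii [7] and by Motornyi and Motornaya [8]. Its periodic counterparts are the inequalities of Bohr [9], Hörmander [10], Taikov [11], and Babenko [12]. The profile $\sqrt{t(T-t)}$ also appears in polynomial approximations of Brownian motion [13]. Trajectories of input-affine systems depend stably on the primitive of the input [14,15], and combining this idea with Bohr's inequality already gives an $O(1/N)$ bound. It does not give the leading term for a nonlinear system, which is the subject of this paper.

After the preliminaries in Section 2, Section 3 proves the two main results. Theorem 1 gives the limit of the rescaled worst-case diameter, pointwise and uniformly in time. For the systems treated in [1], with constant $W$ and bounded controls, it replaces the bound $C/\sqrt N$ by
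$$\sup_{t,\sigma}\operatorname{diam}E_N(t,u,\sigma)=\frac{\pi}{2N}\max_{t}\sqrt{t(T-t)}\,\operatorname{diam}(B(t)W)+o(1/N).$$
Theorem 2 gives the limit shape of the error sets for scalar uncertainties. To our knowledge, both limit theorems are new. Their proofs localize the moment conditions and reduce them to periodic cell problems, in the spirit of homogenization. We also use repeated differentiation of the switching function, as in singular control [16]. The role of squared primitives of the input is familiar from Beauchard and Marbach [17]. Section 4 draws the consequence for robust optimization, Section 5 treats three examples, and Appendix A contains the Fourier-analytic tools.

## 2 | PROBLEM FORMULATION AND PRELIMINARIES

We consider the system
$$\dot x=f(t,x,u,w)=a(t,x,u)+B(t,x)w,\qquad x(0)=x_0,\qquad t\in[0,T].\tag{1}$$
The sets $\mathcal U$ and $\mathcal W$ consist of the measurable functions with values in $U\subset\mathbb R^{n_u}$ and $W\subset\mathbb R^{n_w}$, respectively. The solution is denoted by $\xi[t,u,w]$. The robust optimal control problem is $\mathcal V(0)$, where
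$$\mathcal V(\epsilon):=\inf_{u\in\mathcal U}\ \sup_{w\in\mathcal W}m(\xi[T,u,w])\quad\text{s.t.}\quad g_i(\xi[t,u,w],u(t))\le-\epsilon\ \text{ for all }t,w,i.\tag{2}$$

**Assumption 1.** The set $U$ is compact, and $W$ is compact and convex.

**Assumption 2.** The functions $a$, $B$, $m$, and $g$ are smooth.

**Assumption 3.** For $(u,w)\in\mathcal U\times\mathcal W$, the solutions exist on $[0,T]$ and stay in one compact set.

Let $\Phi_i$ be the Legendre polynomials on $[0,T]$. Define
$$\mathcal W_N(\sigma):=\Big\{w\in\mathcal W\ \Big|\ \int_0^Tw\,\Phi_i\,ds=\sigma_i,\ i=0,\dots,N\Big\},\qquad\Omega_N:=\{\sigma\mid\mathcal W_N(\sigma)\ne\emptyset\}.$$
The discretization error set $E_N(t,u,\sigma)$ of [1] is a reflected translate of $\{\xi[t,u,w]\mid w\in\mathcal W_N(\sigma)\}$. Its worst-case diameter is
$$D_N(t,u):=\sup_{\sigma\in\Omega_N}\ \sup_{w,\tilde w\in\mathcal W_N(\sigma)}\big|\xi[t,u,w]-\xi[t,u,\tilde w]\big|.$$
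Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the essential supremum norm. Weak convergence means weak-* convergence in $\mathbb L_\infty$.

### 2.1 | Polynomial moments as a spectral gap

For $\nu\ge1$, let $\mathcal A_\nu$ be the space of bounded $2\pi$-periodic functions whose Fourier coefficients of order $|j|<\nu$ vanish. We write $\langle\cdot\rangle$ for the mean over a period and $F_k$ for the $k$th zero-mean primitive of $F$. Bohr's inequality [9], applied $k$ times, gives
$$\|F_k\|\le\Big(\frac{\pi}{2\nu}\Big)^k\|F\|\qquad(F\in\mathcal A_\nu).\tag{3}$$
It extends to vector-valued functions by scalar projection. A bounded sequence of functions in $\mathcal A_\nu$ with $\nu\to\infty$ converges weakly to zero.

We use the substitution
$$s(\theta)=\tfrac T2(1-\cos\theta),\qquad\rho:=\sqrt{s(T-s)}=\frac{ds}{d\theta},\qquad\theta\in[0,\pi],$$
and identify functions of $s$ with functions of $\theta$. The angle of time $t$ is $\theta_t$. Throughout, $n:=N+2$.

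**Lemma 1.** *A bounded function $e$ on $[0,T]$ is orthogonal to all polynomials of degree at most $N$ if and only if its odd $2\pi$-periodic extension $F$, in the variable $\theta$, belongs to $\mathcal A_n$. In that case its $k$-fold primitives $e_k$, taken in $s$ from $0$, satisfy $e_k(T)=0$ for $1\le k\le N+1$. Moreover, for fixed $k\ge1$,*
$$\|e_1\|\le\frac{\pi T\|e\|}{4(N+1)},\qquad\|e_k-\rho^kF_k\|=O(N^{-k-1})\|e\|.\tag{4}$$

*Proof.* The products $\rho\Phi_i$, $i\le N$, have the same span as $\sin\theta,\dots,\sin(N+1)\theta$. This proves the equivalence. Cauchy's formula for $e_k$ gives $e_k(T)=0$.

The even extension of $\rho e$ lies in $\mathcal A_{N+1}$. Its zero-mean primitive is odd and therefore equals $e_1$ on $[0,\pi]$. Thus (3) gives the first estimate.

For the second, write
$$e_k(s(\theta))=\int_0^\theta R(\varphi)F(\varphi)\,d\varphi,\qquad R(\varphi):=\frac{(s(\theta)-s(\varphi))^{k-1}s'(\varphi)}{(k-1)!},$$
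and integrate by parts $k+1$ times. The boundary terms at $0$ vanish, because $R^{(j)}(0)=0$ for even $j$ and $F_{j+1}(0)=0$ for odd $j$. At $\varphi=\theta$, we have $R^{(j)}=0$ for $j<k-1$ and $R^{(k-1)}=(-1)^{k-1}\rho^k$. This produces the term $\rho^kF_k$. All other terms contain $F_{k+1}$ and are bounded by (3). $\square$

### 2.2 | Sensitivity of the state

Along a trajectory $x$, let $\Psi(t,s)$ be the transition matrix of the linearization of (1), and set $K(s):=\Psi(t,s)B(s,x(s))$. Differentiation along the segment $w_\lambda=\tilde w+\lambda e$, where $e=w-\tilde w$, gives
$$\xi[t,u,w]-\xi[t,u,\tilde w]=\int_0^1\!\!\int_0^tK_\lambda(s)e(s)\,ds\,d\lambda,\tag{5}$$
with $K_\lambda$ the kernel for $w_\lambda$. Let $[X,Y]=Y_xX-X_xY$, applied column by column to matrices. Every smooth field $Y(s,x)$ satisfies
$$\frac{d}{ds}\big(\Psi(t,s)Y(s,x(s))\big)=\Psi(t,s)\big(\partial_sY+[f,Y]\big).\tag{6}$$
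In particular, $K'$ is uniformly bounded. Integrating (5) by parts and using (4), we obtain
$$D_N(t,u)\le\frac{C_0}{N+1},\qquad C_0:=\frac{\pi T}{4}\operatorname{diam}(W)\,\sup_{t,u,w}\Big(|K(t)|+\int_0^t|K'|\,ds\Big).\tag{7}$$
This bound also covers time-dependent uncertainty sets contained in $W$.

**Definition 1.** Condition $(\mathrm H_r)$ holds if there are smooth fields $Y_0=B,Y_1,\dots,Y_{r-1}$, depending only on time and state, such that
$$Y_k=\partial_tY_{k-1}+[f(t,\cdot,\upsilon,\omega),Y_{k-1}]\qquad\text{for all }(\upsilon,\omega)\in U\times W,\quad1\le k<r.$$
A pair $(t,r)$ is *admissible* if $r=1$, or if $t=T$ and $(\mathrm H_r)$ holds.

Condition $(\mathrm H_1)$ always holds. Under $(\mathrm H_r)$, equation (6) shows that $K^{(r-1)}=\Psi Y_{r-1}$ is Lipschitz and that
$$K^{(r)}=\Psi\big(\partial_sY_{r-1}+[a,Y_{r-1}]\big)+\sum_jw_j\,\Psi[B_j,Y_{r-1}],\tag{8}$$
where $B_j$ is the $j$th column of $B$.

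Fix $u\in\mathcal U$, an admissible pair $(t,r)$, a vector $c$, and a reference $\bar w\in\mathcal W$. Let $\bar x$ and $\bar\Psi$ be the trajectory and transition matrix for $\bar w$. Define
$$b:=B(t,\bar x(t))^\top c,\qquad A_{ji}(s):=(-1)^rc^\top\bar\Psi(t,s)\,[B_j,Y_{r-1,i}](s,\bar x(s)).\tag{9}$$
Since (1) and its linearization are affine in $w$, weak convergence of disturbances implies uniform convergence of trajectories and transition matrices. This follows from the Arzelà–Ascoli theorem and uniqueness of solutions. Hence $b$ and $A$ depend weakly continuously on $\bar w$.

**Lemma 2.** *Let $t_N\to t$, with $t_N=T$ if $r>1$, and let $c_N\to c$. Suppose that $w_N,\tilde w_N\in\mathcal W$ have the same moments up to order $N$ and that $w_N\to\bar w$ weakly. Let $F$ be the odd extension of $w_N-\tilde w_N$, and put $H=(w_N+\tilde w_N)/2$. Then*
$$N^rc_N^\top\big(\xi[t_N,u,w_N]-\xi[t_N,u,\tilde w_N]\big)=n\rho(t)\,b^\top F_1(\theta_{t_N})+n^r\!\int_0^{\theta_t}\!\rho^{r+1}H^\top AF_r\,d\theta+o(1).\tag{10}$$

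*Proof.* Integrate (5) by parts $r$ times. If $r=1$, the boundary term is $B(t_N,x_\lambda(t_N))e_1(t_N)$. If $r>1$, all boundary terms vanish by Lemma 1, and so does $\rho(t)$.

Since $F\in\mathcal A_n$, every $w_\lambda$ converges weakly to $\bar w$. By (3) and (4), the functions $N^re_r$ are bounded. We may therefore replace the trajectories and transition matrices in (8) by $\bar x$ and $\bar\Psi$, and $t_N$ and $c_N$ by their limits in these coefficients, with an error $o(1)$.

The first term of (8) is then a fixed bounded function. Its contribution tends to zero because $N^re_r=N^r\rho^rF_r+o(1)$ is weakly null. In the second term, $\int_0^1w_\lambda\,d\lambda=H$. Substituting (4) and $ds=\rho\,d\theta$ gives (10). $\square$

## 3 | GENERALIZED MOMENT EXPANSION WITH EXACT ERROR ASYMPTOTICS

### 3.1 | The worst-case diameter

For $\omega\in W$ and a square matrix $A$, define the cell function
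$$\Gamma_r(\omega,A):=\sup\ \nu^r\Big\langle\tfrac12(G+\tilde G)^\top A\,(G-\tilde G)_r\Big\rangle.\tag{11}$$
The supremum is over integers $\nu\ge1$ and $W$-valued $2\pi$-periodic functions $G,\tilde G$ with $\langle G\rangle=\omega$ and $G-\tilde G\in\mathcal A_\nu$. Thus $\Gamma_r$ depends only on $W$ and $r$, and not on the dynamics. It is nonnegative and positively homogeneous in $A$. By (3), it is Lipschitz in $A$, uniformly in $\omega$. We also put
$$\operatorname{wid}(b):=\max_{\omega\in W}b^\top\omega-\min_{\omega\in W}b^\top\omega.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $u\in\mathcal U$. For every admissible pair $(t,r)$,*
$$\lim_{N\to\infty}N^rD_N(t,u)=L_r(t,u):=\sup_{|c|=1,\ \bar w}\Big\{\frac\pi2\rho(t)\operatorname{wid}(b)+\int_0^t\rho(s)^r\,\Gamma_r(\bar w(s),A(s))\,ds\Big\},\tag{12}$$
*where $\bar w$ ranges over the step functions in $\mathcal W$, and $b,A$ are given by (9). Moreover,*
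$$\lim_{N\to\infty}N\sup_{t\in[0,T]}D_N(t,u)=\sup_{t\in[0,T]}L_1(t,u).\tag{13}$$

*Proof.* We use the cutoffs $\chi_I$ of degree $\ell$ and the operators $S_I$ from Appendix A. The symbol $o_*(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $\ell\to\infty$, with the arcs $I$ fixed.

*Upper bound.* Choose times $t_N$, unit vectors $c_N$, and pairs $w_N,\tilde w_N$ with equal moments that realize the upper limit in (12) or (13). In the case of (12), take $t_N=t$. After passing to a subsequence, Lemma 2 applies with some $t$, $c$, and $\bar w\in\mathcal W$. Since $\|b^\top F\|\le\operatorname{wid}(b)$, inequality (3) bounds the first term on the right of (10) by $\frac\pi2\rho(t)\operatorname{wid}(b)$.

To bound the second term, define periodic functions by
$$G(\theta)=w_N(\theta),\qquad G(-\theta)=\tilde w_N(\theta)\qquad(0<\theta<\pi),$$
and by $\tilde G(\theta)=G(-\theta)$. Both are $W$-valued, $G-\tilde G=F$, and $(G+\tilde G)/2=H$ on $(0,\pi)$.

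Divide $[0,\pi]$ into $M$ equal arcs. On each arc $I\subset[0,\theta_t]$, replace $\rho^{r+1}A$ by one of its values $A_I$, and discard the remaining partial arc. By (3), the resulting error tends to zero as $M\to\infty$, uniformly in $N$.

By Lemma A1, the functions $S_IG$ and $S_I\tilde G$ are $W$-valued, and their difference lies in $\mathcal A_{n-\ell}$. They are therefore competitors in (11), and (A2) yields
$$n^r\int_IH^\top A_IF_r\,d\theta\le|I|\,\Gamma_r(\omega_I,A_I)+o_*(1),\qquad\omega_I:=\langle S_IG\rangle=\frac1{|I|}\int_I\bar w\,d\theta+o_*(1).$$
Define $\omega_I$ in this way on all $M$ arcs, and let $\hat w\in\mathcal W$ be the step function with these values. As $N$, $\ell$, and $M$ tend to infinity in this order, $\hat w\to\bar w$ in $\mathbb L_1$. Hence the quantities $\hat b,\hat A$ associated with $\hat w$ converge uniformly to $b,A$. Homogeneity and Lipschitz continuity of $\Gamma_r$ in its matrix argument give
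$$\sum_{I\subset[0,\theta_t]}|I|\,\Gamma_r(\omega_I,A_I)-\int_0^t\rho^r\,\Gamma_r(\hat w,\hat A)\,ds\longrightarrow0.$$
Since $\hat w$ is a competitor in (12), the upper limit is at most $L_r(t,u)$.

*Lower bound.* The case $t=0$ is trivial. Fix $t>0$, a unit vector $c$, a step function $\bar w$, and $\eta>0$. Partition $[0,\pi]$ into short arcs. If $t<T$, let one arc $I_*$ contain $\theta_t$ in its interior. Arrange that $\bar w$ equals a constant $\omega_I$ on every other arc. Choose periodic profiles as follows.

- For $I\subset[0,\theta_t]$, take $(\nu_I,G^I,\tilde G^I)$ within $\eta$ of the supremum $\Gamma_r(\omega_I,A_I)$, where $A_I$ is again a value of $\rho^{r+1}A$ on $I$.
- For $I$ to the right of $I_*$, take $\nu_I=1$ and $G^I=\tilde G^I=\omega_I$.
- For $I=I_*$, let $w^+$ and $w^-$ maximize and minimize $b^\top\omega$ over $W$. Take $\nu_I=1$. Set $(G^I,\tilde G^I)=(w^+,w^-)$ on $(-\pi,0)$ and $(G^I,\tilde G^I)=(w^-,w^+)$ on $(0,\pi)$.

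Put $Q^I=G^I-\tilde G^I$, so that $Q_1^{I_*}(0)=\frac\pi2(w^+-w^-)$. With the phases $\varphi_I$ of Lemma A2, centered at $\theta_t$, define
$$G(\theta):=\sum_I\Big(\chi_I(\theta)\,G^I(\varphi_I(\theta))+\chi_I(-\theta)\,\tilde G^I(\varphi_I(-\theta))\Big).$$
The arcs and their reflections tile the circle, so the weights sum to one. Thus $w_N(\theta):=G(\theta)$ and $\tilde w_N(\theta):=G(-\theta)$ belong to $\mathcal W$. Their difference is the function $F$ of Lemma A2, so their moments agree by Lemma 1.

As $N\to\infty$, the functions $w_N$ converge weakly to $\sum_I(\chi_I(\theta)+\chi_I(-\theta))\langle G^I\rangle$. We apply Lemma 2 with this reference. As $\ell\to\infty$ and the mesh tends to zero, this reference converges to $\bar w$ in $\mathbb L_1$. Its coefficients (9) therefore converge to $b$ and $A$.

For $t<T$, Lemma A2 gives
$$n\,b^\top F_1(\theta_t)=\tfrac\pi2\operatorname{wid}(b)+o_*(1).$$
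On each arc $I\subset[0,\theta_t]$, we have $H=\frac12(G^I+\tilde G^I)\circ\varphi_I+o_*(1)$ in $\mathbb L_1(I)$. Lemma A2 and averaging over the fast phase then give
$$n^r\int_IH^\top A_IF_r\,d\theta\ge|I|\big(\Gamma_r(\omega_I,A_I)-\eta\big)+o_*(1).$$
The arc $I_*$ contributes $O(|I_*|)$ to the integral in (10). Let $N\to\infty$, then $\ell\to\infty$, and finally let the mesh and $\eta$ tend to zero. This shows that $\liminf N^rD_N(t,u)$ is at least the expression in braces in (12). Taking suprema completes the proof of both (12) and (13). $\square$

The first term in (12) comes from oscillations near time $t$. The second accumulates over the whole past. If $\omega$ is interior to $W$ and $A\neq0$, then $\Gamma_r(\omega,A)>0$, as small sinusoidal profiles with a suitable phase shift show. When the columns of $B$ commute, the second term vanishes for $r=1$.

**Corollary 1.** *Under Assumptions 1–3, suppose that $[B_i,B_j]=0$ for all $i,j$. Then*
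$$\lim_{N\to\infty}ND_N(t,u)=\frac\pi2\sqrt{t(T-t)}\ \sup_{w\in\mathcal W}\operatorname{diam}\big(B(t,\xi[t,u,w])\,W\big).$$
*In particular, if $B=B(t)$, then for every $u\in\mathcal U$,*
$$\lim_{N\to\infty}N\sup_{t,\sigma}\operatorname{diam}E_N(t,u,\sigma)=\frac\pi2\max_{t\in[0,T]}\sqrt{t(T-t)}\,\operatorname{diam}(B(t)W).\tag{14}$$

*Proof.* For $r=1$ we have $A=0$. Moreover, $\max_{|c|=1}\operatorname{wid}(B^\top c)=\operatorname{diam}(BW)$, and step functions are $\mathbb L_1$-dense in $\mathcal W$. $\square$

**Remark 1.** A nonconvex compact $W$ has the same $D_N$ as its convex hull. Indeed, apply Lyapunov's convexity theorem on the cells of a fine partition. It shows that each disturbance with values in the hull is a weak limit of $W$-valued disturbances with the same moments.

The next result compares polynomials with all other bases.

**Proposition 1.** *Under Assumptions 1–3, let $B$ be constant and $u\in\mathcal U$. For each $N$, replace $\Phi_0,\dots,\Phi_N$ by arbitrary integrable scalar functions. Then*
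$$\liminf_{N\to\infty}N\sup_tD_N(t,u)\ge\tfrac T2\operatorname{diam}(BW).$$
*The functions $\cos(j\pi s/T)$, $j=0,\dots,N$, attain this value as a limit. The Legendre constant (14) is exactly $\pi/2$ times this value.*

*Proof.* The functions $\mathbf 1_{[0,t]}K'=-\mathbf 1_{[0,t]}\Psi a_xB$, with $t\in[0,T]$ and $w\in\mathcal W$, form a compact subset of $\mathbb L_1$. This follows from weak compactness of $\mathcal W$ and weak continuity of the trajectories and transition matrices. Consequently, whenever $\gamma_Ne_1$ is bounded and weakly null, (5) gives
$$\gamma_N\sup_t\big|\xi[t,u,w]-\xi[t,u,\tilde w]-Be_1(t)\big|\to0.\tag{15}$$
For cosine moments, the even extension of $e$ in the angle $\pi s/T$ lies in $\mathcal A_{N+1}$. By (3), $\|Be_1\|\le T\operatorname{diam}(BW)/(2N+2)$. Equation (15), with $\gamma_N=N$, gives the upper bound.

For the lower bound we use the Hobby–Rice theorem [18]: any $k$ integrable functions on an interval are annihilated by a $\pm1$-valued function $z$ with at most $k$ sign changes. Apply it to the test functions together with the polynomials of degree at most $\sqrt N$. Then $z$ is constant on an interval of length at least $T/(N+\sqrt N+3)$, so its primitive satisfies $\|z_1\|\ge T/(2N+2\sqrt N+6)$. Also, $z_1/\|z_1\|$ is weakly null, being orthogonal to polynomials of growing degree.

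Choose $w^\pm\in W$ with $|B(w^+-w^-)|=\operatorname{diam}(BW)$. Put $(w,\tilde w)=(w^\pm,w^\mp)$ where $z=\pm1$, and apply (15) with $\gamma_N=1/\|z_1\|$. $\square$

### 3.2 | The limit shape

We now fix the moments of a given signal and study the error set itself. For $p\ge1$ and $|\omega|<1$, put
$$\kappa_p(\omega):=\frac8{\pi^2}\sum_{j\ge1}\frac{\sin^2\big(j\pi(1+\omega)/2\big)}{j^{2p+2}}.$$
The Fourier series of the Bernoulli polynomials give
$$\kappa_1(\omega)=\frac{\pi^2}{12}(1-\omega^2)^2,\qquad\kappa_2(\omega)=\frac{\pi^4}{360}(1-\omega^2)^2(3-\omega^2).$$

**Theorem 2.** *Let Assumptions 1–3 hold with $W=[-1,1]$, and let $u\in\mathcal U$. Let $\bar w:[0,T]\to(-1,1)$ be continuous, with moments $\sigma^N$, and put*
$$Z_N(t):=\{\xi[t,u,w]-\xi[t,u,\bar w]\mid w\in\mathcal W_N(\sigma^N)\}.$$
*The following limits hold in the Hausdorff distance.*

*(a) For $0<t<T$,*
$$NZ_N(t)\to\frac\pi2\rho(t)\big(1-\bar w(t)^2\big)\,B(t,\bar x(t))\,[-1,1].$$

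*(b) If $(\mathrm H_r)$ holds with $r=2p$, and $v(s):=(-1)^p\bar\Psi(T,s)[B,Y_{r-1}](s,\bar x(s))$, then*
$$N^rZ_N(T)\to Z:=\Big\{\frac12\int_0^T\lambda(s)\,\rho(s)^r\kappa_p(\bar w(s))\,v(s)\,ds\ \Big|\ \lambda:[0,T]\to[0,1]\text{ measurable}\Big\}.$$

*Proof.* Every sequence $w_N\in\mathcal W_N(\sigma^N)$ converges weakly to $\bar w$. Apply Lemma 2 with $\tilde w_N=\bar w$, so that $H=\bar w+F/2$. The fixed function $\bar w$ contributes $o(1)$, since $n^rF_r$ is weakly null. Also $A=0$ for $r=1$, since $[B,B]=0$. Hence the points of $NZ_N(t)$ and $N^rZ_N(T)$ are, uniformly up to $o(1)$,
$$\rho(t)B(t,\bar x(t))\,nF_1(\theta_t)\qquad\text{and}\qquad\frac{(-1)^p}{2}\,n^r\int_0^\pi\rho^{r+1}v\,FF_r\,d\theta,\tag{16}$$
respectively. Here $F$ ranges over the odd functions in $\mathcal A_n$ with $|\bar w+F|\le1$ on $(0,\pi)$.

Let $q^{\alpha,\beta}$ be the two-valued wave of Lemma A3. For $(\alpha,\beta)=(1+\omega,1-\omega)$, its primitives satisfy $\|q_1^{\alpha,\beta}\|=\frac\pi2(1-\omega^2)$ and $\langle(q_p^{\alpha,\beta})^2\rangle=\kappa_p(\omega)$. Both quantities are continuous in $(\alpha,\beta)$.

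*Outer bound.* Let $I$ be a closed arc of length $\pi/M$ inside $(0,\pi)$, and let $\eta>0$. The values of $S_IF$ are convex combinations of values of $F$. As $\ell\to\infty$, the total weight outside any fixed neighborhood of $I$ tends uniformly to zero. Thus, for large $\ell$,
$$-\alpha\le S_IF\le\beta,\qquad\alpha:=1+\max_I\bar w+\eta,\qquad\beta:=1-\min_I\bar w+\eta.$$
If $\theta_t$ is interior to $I$, Lemmas A1 and A3 give $n|F_1(\theta_t)|\le\|q_1^{\alpha,\beta}\|+o_*(1)$. Letting $\eta\to0$ and $M\to\infty$ proves the outer bound in (a).

For (b), equation (A2) and integration by parts over a period give
$$(-1)^pn^r\int_IFF_r\,d\theta=|I|\,n^r\big\langle(S_IF)_p^2\big\rangle+o_*(1).$$
By Lemma A3, this lies between $0$ and $|I|\langle(q_p^{\alpha,\beta})^2\rangle$, up to $o_*(1)$. Divide $[0,\pi]$ into $M$ equal arcs, freeze $\rho^{r+1}v$ on each, and sum. The two end arcs contribute $O(1/M)$. Letting $\eta\to0$ and $M\to\infty$, we find that every limit point $y$ of $N^rZ_N(T)$ satisfies
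$$c^\top y\le\frac12\int_0^T\rho^r\kappa_p(\bar w)\max\{c^\top v,0\}\,ds\qquad\text{for all }c.$$
The right-hand side is the support function of the compact convex set $Z$. Hence $y\in Z$.

*Inner bound.* Fix $0<\eta<1$ and a fine partition of $[0,\pi]$. Choose a value $\omega_I$ of $\bar w$ and a number $\lambda_I\in[0,1]$ on each arc, with $\lambda_I=0$ on the two end arcs. Apply Lemma A2 with $\nu_I=1$ and with $Q^I$ any translate of
$$(1-\eta)\sqrt{\lambda_I}\;q^{1+\omega_I,\,1-\omega_I}.$$
We check that the resulting $F$ is feasible. Put $\delta=\eta(1-\|\bar w\|)>0$. For a sufficiently fine partition, the range of $Q^I$ lies in
$$[-1-\bar w(\theta)+\delta/2,\ 1-\bar w(\theta)-\delta/2]$$
whenever $\theta$ belongs to $I$ or an adjacent arc. This interval contains zero. The cutoff weights sum to at most one, and all other nonzero terms in $F(\theta)$, including the reflected ones, tend uniformly to zero as $\ell\to\infty$. Thus $|\bar w+F|\le1$ on $(0,\pi)$ for large $\ell$.

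By Lemma A2 and averaging, the second expression in (16) equals
$$\frac{(1-\eta)^2}{2}\sum_I\lambda_I\,\kappa_p(\omega_I)\int_I\rho^{r+1}v\,d\theta+o_*(1).$$
As the mesh and $\eta$ tend to zero, these sums approximate every point of $Z$.

For (a), center the phases at $\theta_t$, and take $\lambda_I=1$ on an arc containing $\theta_t$ in its interior. Then $nF_1(\theta_t)=Q_1^I(0)+o_*(1)$. The choice of translate makes $Q^I_1(0)$ any number of modulus at most $(1-\eta)\frac\pi2(1-\omega_I^2)$.

In both cases the rescaled sets are bounded and the limit set is compact. The outer and inner bounds therefore give Hausdorff convergence. $\square$

Theorem 2 shows two features that a diameter bound cannot. The leading error shrinks where the reference approaches the boundary of $W$. At the final time it is also one-sided in every direction $c$ for which $c^\top v$ has constant sign.

## 4 | ROBUST OPTIMAL CONTROL VIA MOMENT EXPANSION

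For each $\sigma\in\Omega_N$, choose a representative $w_\sigma\in\mathcal W_N(\sigma)$, such as the element of least $\mathbb L_2$-norm. Let $L$ be a Lipschitz constant of $m$ and all $g_i$ with respect to the state, on the compact set of Assumption 3 and uniformly over $U$. Put $\delta_N:=LC_0/(N+1)$ and consider
$$\inf_{u\in\mathcal U}\ \sup_{\sigma\in\Omega_N}m(\xi[T,u,w_\sigma])+\delta_N\quad\text{s.t.}\quad g_i(\xi[t,u,w_\sigma],u(t))+\delta_N\le0\ \text{ for all }t,\sigma,i.\tag{17}$$
The uncertainty in (17) is finite-dimensional. We use the regularity condition of [1].

**Proposition 2.** *Let Assumptions 1–3 hold. Suppose that $\mathcal V(0)$ is finite and that $\mathcal V(\epsilon)\le\mathcal V(0)+\Lambda\epsilon$ for all small $\epsilon>0$. Then (17) is feasible for large $N$. Each of its $\epsilon$-suboptimal solutions is robustly feasible and $(\epsilon+(1+\Lambda)\delta_N)$-suboptimal for the original problem.*

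*Proof.* By (7), replacing $w\in\mathcal W_N(\sigma)$ by $w_\sigma$ changes $m$ and each $g_i$ by at most $\delta_N$. Thus feasibility in (17) implies robust feasibility, and the objective of (17) dominates the robust cost. Conversely, $w_\sigma\in\mathcal W$, so the value of (17) is at most $\mathcal V(\delta_N)+\delta_N\le\mathcal V(0)+(1+\Lambda)\delta_N$. $\square$

This gives a gap of $O(1/N)$, compared with $O(1/\sqrt N)$ for the formulation in [1]. Theorem 1 supplies the limit on accuracy: no method for enclosing $E_N$ can have a worst-case diameter asymptotically below $L_r(t,u)N^{-r}$.

## 5 | ANALYTICAL CASE STUDIES

**Robot arm.** In the case study of [1], $B$ is a constant unit vector and $W=[-0.5,0.5]$. Take any control for which all disturbed trajectories stay in a compact region where the model is smooth. By (14), the worst-case diameter of the error tube is asymptotic to $\pi T/(4N)$. Gravity and the Coriolis forces do not affect this constant. By Proposition 1, cosine moments reduce it to $T/(2N)$, which is optimal.

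**Pendulum.** Let $\dot x_1=x_2$ and $\dot x_2=-\sin x_1+u+w$, with $|w|\le1$. Then
$$Y_1=(-1,0)^\top,\qquad Y_2=(0,-\cos x_1)^\top,\qquad Y_3=(\cos x_1,\ x_2\sin x_1)^\top.$$
Thus $(\mathrm H_4)$ holds, and $[B,Y_3]=(0,\sin x_1)^\top$. For $\bar w=0$ and any bounded measurable control, Theorem 2 gives
$$N^4Z_N(T)\to\Big\{\frac{\pi^4}{240}\int_0^T\lambda(s)\,s^2(T-s)^2\sin\bar x_1(s)\,\bar\Psi(T,s)B\,ds\ \Big|\ 0\le\lambda\le1\Big\}.$$

**Nonholonomic integrator.** Let $\dot x=(w_1,\ w_2,\ (x_1w_2-x_2w_1)/2)^\top$, with $W$ the unit disc. For $r=1$, we have $A=c_3J$, where $J$ is a rotation by a right angle. The bilinear form $\langle P^\top JQ_1\rangle$ is symmetric. Hence the mean in (11) is half the difference of its quadratic values on the parts of $G$ and $\tilde G$ with frequencies at least $\nu$. By Parseval's identity, each value has modulus at most $1/\nu$, so $\Gamma_1(\omega,J)\le1$. Two counter-rotating unit circles give equality at $\omega=0$. Theorem 1 therefore yields
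$$\lim_{N\to\infty}ND_N(T)=\int_0^T\rho\,ds=\frac{\pi T^2}{8}.$$

## 6 | CONCLUSIONS

Under Assumptions 1–3, the rescaled worst-case diameter of the Legendre moment-expansion error has a limit, given by Theorem 1. The constant in the uniform-in-time estimate is explicit when the disturbance fields commute, which includes state-independent $B$. For scalar uncertainties and continuous interior references, Theorem 2 also determines the asymptotic shape of the error sets. We have not evaluated the cell function (11) in closed form for general $W$ and $r$. The limit theorems concern a fixed control and a time-independent uncertainty set, and they do not quantify the next-order term.

## APPENDIX A | LOCALIZATION AND EXTREMAL INEQUALITIES

For an arc $I$, let $\chi_I$ be the Fejér mean of degree $\ell$ of its indicator function. It is a nonnegative trigonometric polynomial, and the cutoffs of any tiling of the circle sum to one. As $\ell\to\infty$, it converges to $\mathbf 1_I$ in $\mathbb L_1$, and uniformly away from the endpoints of $I$.

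If $F\in\mathcal A_n$ and $n>\ell$, then $\chi_IF\in\mathcal A_{n-\ell}$. For fixed $\ell$ and $k$,
$$\|(\chi_IF)_k-\chi_IF_k\|=O(n^{-k-1})\|F\|.\tag{A1}$$
Indeed, by Leibniz's rule, $(\chi_IF_k)^{(k)}-\chi_IF$ is a linear combination of the functions $\chi_I^{(j)}F_j$, $1\le j\le k$. These lie in $\mathcal A_{n-\ell}$ and are $O(n^{-1})\|F\|$. Inequality (3) now gives (A1).

The first lemma turns the restriction of a function to an arc into a periodic profile, while almost preserving its spectral gap.

**Lemma A1.** *Let $|I|=\pi/M$, and define*
$$(S_IH)(\theta):=\sum_{j=0}^{2M-1}(\chi_IH)(\theta+j\pi/M).$$
*Each value of $S_IH$ is a convex combination of values of $H$, and $S_I$ maps $\mathcal A_n$ into $\mathcal A_{n-\ell}$. For a fixed matrix $A$, and uniformly over periodic $H$ and $F\in\mathcal A_n$ with a common bound,*
$$|I|\langle S_IH\rangle=\int_IH\,d\theta+o_*(1),\qquad|I|\,n^r\big\langle(S_IH)^\top A(S_IF)_r\big\rangle=n^r\!\int_IH^\top AF_r\,d\theta+o_*(1).\tag{A2}$$
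*At each fixed interior point of $I$, we also have $n(S_IF)_1=nF_1+o_*(1)$.*

*Proof.* The translates of $I$ tile the circle, so the weights sum to one. Translation preserves $\mathcal A_{n-\ell}$. By (A1), $n^r(S_IF)_r=S_I(n^rF_r)+O(1/n)$, and $n^rF_r$ is bounded by (3).

Replacing $\chi_I$ by $\mathbf 1_I$ changes the left-hand sides of (A2) by $O(\|\chi_I-\mathbf 1_I\|_{\mathbb L_1})$. After this replacement the $2M$ summands have disjoint supports, which gives (A2). The last statement follows because $\chi_I\to1$ at interior points of $I$. $\square$

The second lemma goes in the opposite direction. It assembles periodic profiles into a function that satisfies the moment conditions exactly.

**Lemma A2.** *Let the arcs $I$ partition $[0,\pi]$, let $Q^I\in\mathcal A_{\nu_I}$ be fixed, and choose a center $\theta_*$. Put $k_I=\lceil(n+\ell)/\nu_I\rceil$, $\varphi_I(\theta)=k_I(\theta-\theta_*)$, and*
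$$F(\theta):=\sum_I\Big(\chi_I(\theta)\,Q^I(\varphi_I(\theta))-\chi_I(-\theta)\,Q^I(\varphi_I(-\theta))\Big).$$
*Then $F$ is odd and belongs to $\mathcal A_n$. For fixed $k\ge0$, with $F_0=F$,*
$$n^kF_k=\nu_I^k\,Q_k^I\circ\varphi_I+o_*(1)$$
*in $\mathbb L_1(I)$ and at each fixed interior point of $I$.*

*Proof.* The function $Q^I\circ\varphi_I$ belongs to $\mathcal A_{n+\ell}$, so $F\in\mathcal A_n$. Its $k$th primitive is $k_I^{-k}Q_k^I\circ\varphi_I$, and $n/k_I\to\nu_I$. Apply (A1) to each summand. All weights other than $\chi_I(\theta)$ sum to $1-\chi_I(\theta)$. The error on $I$ is therefore at most $C(1-\chi_I(\theta))+O(1/n)$, with $C$ independent of $\ell$. $\square$

The inequalities in the last lemma are of classical type [10–12]. We prove the second by the subordination argument of Rogosinski and Goluzin [19].

**Lemma A3.** *For $\alpha,\beta>0$, let $q=q^{\alpha,\beta}$ equal $\beta$ on an arc of length $2\pi\alpha/(\alpha+\beta)$ and $-\alpha$ on the rest of the circle. If $F\in\mathcal A_\nu$ and $-\alpha\le F\le\beta$, then*
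$$\nu\|F_1\|\le\|q_1\|=\frac{\pi\alpha\beta}{\alpha+\beta},\qquad\nu^{2p}\langle F_p^2\rangle\le\langle q_p^2\rangle\quad(p\ge1).$$

*Proof.* The first inequality is Hörmander's nonsymmetric form of Bohr's inequality [10].

For the second, let $h(z)=2\sum_{k\ge\nu}\hat F_kz^k$. Its real part is the Poisson integral of $F$, and $h(0)=0$. By the maximum principle, $h$ maps the unit disc into the strip $-\alpha<\operatorname{Re}z<\beta$.

Let $h_0$ be a conformal map of the disc onto this strip with $h_0(0)=0$. The boundary values of $\operatorname{Re}h_0$ equal $\beta$ and $-\alpha$ on complementary arcs and have mean zero. After a rotation, we therefore have $h_0(z)=2\sum_{j\ge1}\hat q_jz^j$. Write $h=h_0\circ\psi$, where $\psi$ is an analytic self-map of the disc that vanishes to order at least $\nu$ at zero.

Fix an integer $\mu\ge1$, and let $P$ be the Taylor polynomial of $h_0$ of degree $\lfloor\mu/\nu\rfloor$. Then $h$ and $P\circ\psi$ have the same coefficients up to degree $\mu$. Littlewood's subordination theorem [19] gives $\|P\circ\psi\|_{H^2}\le\|P\|_{H^2}$. Hence
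$$\sum_{1\le k\le\mu}|\hat F_k|^2\le\sum_{1\le j\le\mu/\nu}|\hat q_j|^2.$$
Multiply by $\mu^{-2p}-(\mu+1)^{-2p}$ and sum over $\mu$. By Parseval's identity,
$$\langle F_p^2\rangle=2\sum_{k\ge\nu}\frac{|\hat F_k|^2}{k^{2p}}\le2\sum_{j\ge1}\frac{|\hat q_j|^2}{(j\nu)^{2p}}=\nu^{-2p}\langle q_p^2\rangle.\qquad\square$$

Finally, $|\hat q_j|=\frac{\alpha+\beta}{\pi j}\big|\sin\frac{j\pi\alpha}{\alpha+\beta}\big|$. For $(\alpha,\beta)=(1+\omega,1-\omega)$, this gives $\langle q_p^2\rangle=\kappa_p(\omega)$, as used in Theorem 2.
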